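\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Sublinear Regret in Continuous-Time Linear--Quadratic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Jia and Zhou showed that a model-free policy gradient algorithm has regret $O(N^{3/4})$, up to logarithmic factors, over $N$ episodes of a linear--quadratic problem with a scalar state and state- and control-dependent volatility. We give a short, self-contained proof of this theorem and of the accompanying convergence theorem. The proof works directly with the time-discretized algorithm. While an action is held fixed, the moments of the state are polynomials in the starting state and the action, and this gives the mean of the update exactly. A single recursion and a completion of squares do the rest. The argument removes the logarithmic factors and identifies the leading constant of the regret. With other learning rate and exploration schedules, the same argument gives regret $O(\sqrt N\log N)$.
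\end{abstract}

\section{Introduction}

Linear--quadratic (LQ) control is a standard test of reinforcement learning (RL) methods, because a learned policy can be compared with an explicitly known optimum \citep{YZ}. For diffusions with constant volatility, regret bounds have been obtained by estimating the model; see \citet{BGHZ} and \citet{STZ} for LQ problems and \citet{BHX} for a fitted-Q method. The exploratory framework of \citet{WZZ} and the policy gradient method of \citet{JZ} offer a model-free alternative, in which the policy is updated directly from observed trajectories.

\citet{HJZ}, hereafter HJZ, analyzed such an algorithm for LQ problems with a scalar state, no running control reward, and a volatility that depends on both state and control. Their Theorem 4.1 says that the learned feedback gain converges almost surely, with mean-squared error $O(n^{-1/2}(\log n)^p(\log\log n)^{4/3})$ for some $p>0$. Their main result, Theorem 4.2, bounds the regret over $N$ episodes by
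\begin{equation}\label{eq:HJZ}
c'+cN^{3/4}(\log N)^{(p+1)/2}(\log\log N)^{2/3}.
\end{equation}
\citet{HZ} obtained the same exponent with data-driven exploration.

The proof in HJZ, which is the only one we know of, has three stages. It first studies an idealized algorithm that samples actions continuously in time, by way of two general stochastic approximation theorems. It then passes to the implemented algorithm through discretization estimates modeled on \citet{JOZ}, whose details are omitted. Finally, it solves a Feynman--Kac equation for the value of a policy, establishes regularity and monotonicity of the solution, and converts the mean-squared error into regret by truncating at shrinking thresholds.

\paragraph{Main Contributions} We prove both theorems for the same algorithm and under the same assumptions.
\begin{enumerate}
\item[(1)] We analyze the implemented algorithm from the start. A one-step moment formula gives the exact mean of its update and bounds its second moment. No idealized algorithm is introduced, so no comparison between two state processes is needed.
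\item[(2)] One recursion gives both the convergence rate and almost sure convergence. One identity then shows that the loss in an episode is the cost of exploration plus a weighted squared error of the gain. This replaces the whole third stage.
\item[(3)] The conclusions are stronger. The mean-squared error is $O(n^{-1/2})$, and the regret is an explicit multiple of $N^{3/4}$ up to an error $O(\sqrt N\log N)$. Other schedules give regret $O(\sqrt N\log N)$, which answers, up to a logarithm, the question about square-root regret in the concluding section of HJZ.
\end{enumerate}

The tools are classical. The moment formula is the one for polynomial processes \citep{CKT}, and we prove the case we need. Moments of sampled LQ dynamics were used by \citet{GRZ} and \citet{STZ} to estimate discretization errors. Our calculation of the mean update is the quadratic case of the Gaussian smoothing identity; see, e.g., \citet{NS}. Recursions for the squared error go back to \citet{RM} and \citet{Chung}, and their supermartingale treatment to \citet{Gladyshev} and \citet{RS}. From HJZ we keep the use of such a recursion and the control of moments through the projection radius. We also use their observation, made for the idealized algorithm, that the mean update points toward the optimum whatever the critic is. The only results we use without proof are It\^o's formula, existence and moment bounds for Lipschitz stochastic differential equations (SDEs), and the convergence of nonnegative supermartingales.

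Sections 2 and 3 recall the problem and the algorithm. Section 4 proves the two theorems from an estimate for a single episode, and Section 5 discusses their scope. The appendix proves that estimate.

\section{Problem Formulation and Preliminaries}

\subsection{Classical Stochastic LQ Control}

A scalar state $x$ is driven by an $\R^l$-valued control $u$ and an $m$-dimensional standard Brownian motion $W$:
\begin{equation}\label{eq:sde}
\dd x(t)=\big(Ax(t)+B^\top u(t)\big)\dd t+\sum_{j=1}^m\big(C_jx(t)+D_j^\top u(t)\big)\dd W^{(j)}(t),\qquad x(0)=x_0\neq0.
\end{equation}
Here $A,C_j\in\R$ and $B,D_j\in\R^l$, and $M=\sum_jD_jD_j^\top$ is assumed positive definite. Given $Q,H\ge0$, the agent maximizes
\begin{equation}\label{eq:reward}
-\frac12\,\E\Big[\int_0^TQx(t)^2\,\dd t+Hx(T)^2\Big].
\end{equation}
Write $|v|_M^2=v^\top Mv$ and set
\[
\phi^*=-M^{-1}\Big(B+\sum_jC_jD_j\Big),\qquad \lambda=2A+\sum_jC_j^2-|\phi^*|_M^2 .
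\]
The optimal feedback is $u=\phi^*x$ \citep[Chapter 6]{YZ}. When the action is held fixed, the generator of \eqref{eq:sde} acts on functions $f(x,u)$ by
\[
\cL f=(Ax+B^\top u)\,\partial_xf+\frac12\sum_j(C_jx+D_j^\top u)^2\,\partial_x^2f .
\]
Completing the square in $u$ gives
\begin{equation}\label{eq:square}
\cL x^2=\lambda x^2+|u-\phi^*x|_M^2 .
\end{equation}

\subsection{Gaussian Policies and Their Values}

The learner uses Gaussian policies $\mathcal N(\phi x,\Sigma)$ with gain $\phi\in\R^l$. As in HJZ, the value $\bar J(\phi,\Sigma)$ of such a policy is the reward \eqref{eq:reward} of the exploratory state process of \citet{WZZ}. This process starts at $x_0$ and solves the Lipschitz SDE
\begin{equation}\label{eq:exploratory}
\dd\tilde x=(A+B^\top\phi)\tilde x\,\dd t+\sum_j\sqrt{(C_j+D_j^\top\phi)^2\tilde x^2+D_j^\top\Sigma D_j}\;\dd W^{(j)} .
\end{equation}
The optimal value of the classical problem is $\bar J(\phi^*,0)$.

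\section{The Continuous-Time RL Algorithm}

This section restates Algorithm 3.1 of HJZ. Our $\phi_n$, $b_n^{-1}I_l$, $h_n$ and $K_n$ are their $\phi_{1,n}$, $\phi_{2,n}$, $\Delta t_n$ and $K_{1,n}$.

\subsection{Function Parameterization}

The critic is $J(t,x;\theta)=-\frac12k_1(t;\theta)x^2+k_3(t;\theta)$. For all $t\in[0,T]$ and all $\theta$, it satisfies
\begin{equation}\label{eq:critic}
1/c_2\le k_1(t;\theta)\le c_2,\qquad|\partial_tk_1(t;\theta)|\le c_1,\qquad|\partial_tk_3(t;\theta)|\le c_3 .
\end{equation}
The actor is $\mathcal N(\phi x,b^{-1}I_l)$ with $b\ge1$. Its score with respect to $\phi$ is $bx(u-\phi x)$. Its entropy $p_b=\frac l2\log(2\pi e/b)$ does not depend on $\phi$, and is weighted by a fixed temperature $\gamma\ge0$.

\subsection{Discretized Policy Gradient}

An episode with parameters $(\phi,\theta,b,h)$, where $0<h\le T$, uses the grid $t_i=ih$ for $0\le i\le S=\lfloor T/h\rfloor$. At time $t_i$ the agent observes $x_i=x(t_i)$ and draws an independent $\varepsilon_i\sim\mathcal N(0,I_l)$. It then applies the action
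\[
u_i=\phi x_i+b^{-1/2}\varepsilon_i
\]
in \eqref{eq:sde} until time $t_{i+1}$. The policy gradient estimate is $Z=\sum_{i=0}^{S-1}Y_i$, where
\begin{equation}\label{eq:Y}
Y_i=\sqrt b\,x_i\varepsilon_i\Big[J(t_{i+1},x_{i+1};\theta)-J(t_i,x_i;\theta)-\tfrac12Qx_i^2h+\gamma p_bh\Big].
\end{equation}

\subsection{Projections and Schedules}

Set
\[
h_n=T(n+1)^{-5/8},\qquad \ell_n=e\vee\log n,\qquad K_n=\{\phi\in\R^l:e^{|\phi|^6}\le\ell_n\}.
\]
For $n\ge3$, the set $K_n$ is the ball of radius $1\vee(\log\log n)^{1/6}$. The initial gain $\phi_1$ is any deterministic vector, or any bounded random one. Episode $n$ is run with parameters $(\phi_n,\theta_n,b_n,h_n)$ and fresh noise, and produces the estimate $Z_n$. The gain is then updated by Euclidean projection:
\begin{equation}\label{eq:update}
\phi_{n+1}=\Pi_{K_{n+1}}(\phi_n+a_nZ_n).
\end{equation}
Let $\cG_n$ be the information available before episode $n$. HJZ update $\theta_n$ by a temporal difference rule. We allow any rule for which $\theta_n$ is $\cG_n$-measurable.

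The learning rate and exploration schedules of HJZ are
\begin{equation}\label{eq:HJZschedule}
a_n=\Big(\frac{\alpha}{n+\beta}\Big)^{3/4},\qquad b_n=1\vee\Big(\frac{n+\beta}{\alpha}\Big)^{1/4},
\end{equation}
with arbitrary $\alpha,\beta>0$. We use only that $a_n>0$ and $b_n\ge1$ are deterministic and satisfy
\begin{equation}\label{eq:schedule}
na_n\to\infty,\qquad a_n=O(n^{-3/4}),\qquad a_nb_n=O(n^{-1/2}).
\end{equation}

Below, $c$ denotes a positive constant that may differ between occurrences. It may depend on the model, on $c_1,c_2,c_3$ and $\gamma$, on the schedules, and on a bound for $|\phi_1|$. It never depends on $n$, $N$, $i$ or the episode parameters $(\phi,\theta,b,h)$.

\section{Regret Analysis}

\subsection{Convergence of $\phi_n$}

\begin{theorem}\label{thm:conv}
Under \eqref{eq:schedule}, and in particular under \eqref{eq:HJZschedule},
\begin{enumerate}
\item[(a)] $\phi_n\to\phi^*$ almost surely;
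\item[(b)] $\E|\phi_n-\phi^*|^2\le cn^{-1/2}$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

The proof uses the following estimate for one episode, which is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:episode}
There are constants $\kappa,h_0,\bar c>0$ such that, with $G(\phi)=\bar c\,e^{\bar c|\phi|^6}$,
\[
\langle\phi-\phi^*,\E Z\rangle\le-\kappa|\phi-\phi^*|^2+hG(\phi),\qquad \E|Z|^2\le bG(\phi)
\]
for all deterministic $(\phi,\theta,b,h)$ with $b\ge1$, $0<h\le h_0$ and $h(\log b)^2\le1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Put $V_n=|\phi_n-\phi^*|^2$, which is a bounded random variable for each $n$. By \eqref{eq:schedule} we have $b_n=o(\sqrt n)$, so Lemma \ref{lem:episode} applies, conditionally on $\cG_n$, for all large $n$. For large $n$ we also have $\phi^*\in K_{n+1}$, so the projection in \eqref{eq:update} does not increase the distance to $\phi^*$. Expanding $|\phi_n-\phi^*+a_nZ_n|^2$ therefore gives
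\[
\E[V_{n+1}\mid\cG_n]\le(1-2\kappa a_n)V_n+a_n(2h_n+a_nb_n)G(\phi_n).
\]
Here $2h_n+a_nb_n\le cn^{-1/2}$. Since $\phi_n\in K_n$, treating the cases $V_n\le1$ and $V_n>1$ separately shows that
\[
G(\phi_n)\le c+\bar c\,\ell_n^{\,\bar c}\,V_n .
\]
As $n^{-1/2}\ell_n^{\,\bar c}\to0$, the second term eventually contributes at most $\kappa a_nV_n$. Hence there are deterministic $n_0$ and $c_*$ such that, for $n\ge n_0$, we have $1/n\le\kappa a_n\le1$ and
\begin{equation}\label{eq:recursion}
\E[V_{n+1}\mid\cG_n]\le(1-\kappa a_n)V_n+c_*a_nn^{-1/2}.
\end{equation}

Choose $L\ge2c_*/\kappa$ so that $\E V_n\le L/\sqrt n$ for $n\le n_0$. If this bound holds at some $n\ge n_0$, then \eqref{eq:recursion} gives
\[
\E V_{n+1}\le\frac L{\sqrt n}\Big(1-\frac{\kappa a_n}2\Big)\le\frac L{\sqrt n}\Big(1-\frac1{2n}\Big)\le\frac L{\sqrt{n+1}} .
\]
This proves (b) by induction.

The series $\sum_ja_jj^{-1/2}$ converges. By \eqref{eq:recursion}, the sequence $V_n+c_*\sum_{j\ge n}a_jj^{-1/2}$, $n\ge n_0$, is a nonnegative supermartingale, so it converges almost surely. Its expectation tends to zero by (b), so its limit is zero by Fatou's lemma. This proves (a).
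\end{proof}

\subsection{Regret Bound}

The regret considered by HJZ is
\[
\Reg(N)=\sum_{n=1}^N\E\big[\bar J(\phi^*,0)-\bar J(\phi_n,b_n^{-1}I_l)\big].
\]
Define
\[
P(t)=He^{\lambda(T-t)}+Q\int_t^Te^{\lambda(s-t)}\dd s\ \ge0,\qquad \rho=\frac{\tr M}2\int_0^TP(t)\,\dd t .
\]

\begin{theorem}\label{thm:regret}
Under \eqref{eq:schedule}, for all $N\ge1$,
\begin{equation}\label{eq:regret}
0\le\Reg(N)-\rho\sum_{n=1}^N\frac1{b_n}\le c\sqrt N\,\ell_N .
\end{equation}
In particular, under \eqref{eq:HJZschedule},
\[
\Reg(N)=\tfrac43\rho\,\alpha^{1/4}N^{3/4}+O(\sqrt N\log N),
\]
and so $\Reg(N)\le cN^{3/4}$ for all $N\ge1$.
\end{theorem}

\begin{proof}
Fix $\phi$ and $\Sigma=vI_l$ with $0\le v\le1$, and let $y(t)=\E\tilde x(t)^2$. It\^o's formula for \eqref{eq:exploratory}, together with \eqref{eq:square} at $(x,u)=(1,\phi)$, gives
\[
y'=\big(\lambda+|\phi-\phi^*|_M^2\big)y+v\tr M,\qquad y(0)=x_0^2 .
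\]
Since $P'=-\lambda P-Q$, it follows that $(Py)'+Qy=P\big(|\phi-\phi^*|_M^2\,y+v\tr M\big)$. Since $P(T)=H$, the left side integrates over $[0,T]$ to $-2\bar J(\phi,vI_l)-P(0)x_0^2$. Subtracting the case $(\phi,v)=(\phi^*,0)$, we get
\begin{equation}\label{eq:gap}
\bar J(\phi^*,0)-\bar J(\phi,vI_l)=\rho v+\frac12|\phi-\phi^*|_M^2\int_0^TP(t)y(t)\,\dd t .
\end{equation}
The equation for $y$ also gives, on $[0,T]$,
\[
0\le y(t)\le(x_0^2+T\tr M)\exp\big\{T\big(|\lambda|+|\phi-\phi^*|_M^2\big)\big\}\le ce^{|\phi|^6},
\]
because a quadratic function of $\phi$ is at most $|\phi|^6$ plus a constant. At $(\phi,v)=(\phi_n,1/b_n)$, the last term of \eqref{eq:gap} therefore lies between $0$ and $c\ell_n|\phi_n-\phi^*|^2$. By Theorem \ref{thm:conv}(b), its expectation is at most $c\ell_nn^{-1/2}$. Summing over $n$ proves \eqref{eq:regret}. Finally, \eqref{eq:HJZschedule} gives $\sum_{n\le N}1/b_n=\frac43\alpha^{1/4}N^{3/4}+O(1)$.
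\end{proof}

Theorems \ref{thm:conv} and \ref{thm:regret} imply Theorems 4.1 and 4.2 of HJZ, including the bound \eqref{eq:HJZ}, for every $p>0$.

\begin{remark}\label{rem:sqrt}
Unless $Q=H=0$, we have $\rho>0$, so the exponent $3/4$ is exact for the schedules \eqref{eq:HJZschedule}. It comes entirely from the cost of exploration. The schedules
\[
a_n=\frac{\ell_n}{n},\qquad b_n=1\vee\frac{\sqrt n}{\ell_n}
\]
also satisfy \eqref{eq:schedule} and require no knowledge of the model. For them $\sum_{n\le N}1/b_n\le2\sqrt N\ell_N$, and \eqref{eq:regret} gives $\Reg(N)=O(\sqrt N\log N)$. An exploration variance of order about $n^{-1/2}$ is familiar from model-based LQ learning; see \citet{SF} and \citet{STZ}.
\end{remark}

\section{Conclusions}

For this class of problems, the implemented algorithm can be analyzed directly because its one-step moments are polynomials. The identity \eqref{eq:square} then supplies both the drift of the gain toward $\phi^*$ and the formula for the regret.

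The proof keeps the restrictions of HJZ. It relies on a scalar state and on the absence of a running control reward, and it measures regret through the exploratory value $\bar J$. As in their analysis, the recursion starts only once the slowly growing ball $K_n$ contains $\phi^*$, so the constants $c$ can be very large. The lower bound in \eqref{eq:regret} concerns this algorithm only, and we do not claim that the rate in Remark \ref{rem:sqrt} is optimal among all algorithms.

\appendix

\section{Proof of Lemma \ref{lem:episode}}\label{app}

\subsection{Moment Estimates}

\begin{lemma}\label{lem:step}
Let $X$ solve the SDE in \eqref{eq:sde} with $X(0)=x\in\R$ and a constant action $u$. For $r\in\{2,4,6\}$ and $0<h\le T$,
\[
\E X(h)^r=x^r+h\,q_r(x,u),
\]
where $q_r$ is a homogeneous polynomial of degree $r$ in $(x,u)$. Its coefficients depend on $h$ and differ from those of $\cL x^r$ by at most $ch$. In particular, $|q_r(x,u)|\le c(x^r+|u|^r)$.
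\end{lemma}

\begin{proof}
Let $F(x,u)$ be the vector of all monomials of degree $r$ in $(x,u)$. The operator $\cL$ preserves the space of homogeneous polynomials of degree $r$, so $\cL F=\Gamma F$ for a constant matrix $\Gamma$. All moments of $X$ are bounded on $[0,T]$, so It\^o's formula gives $\frac{\dd}{\dd t}\E F(X(t),u)=\Gamma\,\E F(X(t),u)$. Thus $\E F(X(h),u)=e^{h\Gamma}F(x,u)$. Now take the component $x^r$ and use $e^{h\Gamma}=I+h\Gamma+O(h^2)$.
\end{proof}

Fix the parameters $(\phi,\theta,b,h)$ of an episode and drop $\theta$ from the notation. Write $\E_i$ for expectation given the history up to time $t_i$, before $\varepsilon_i$ is drawn. Given this history and $\varepsilon_i$, Lemma \ref{lem:step} applies to $x_{i+1}$ with $(x,u)=(x_i,u_i)$.

Since $b\ge1$, we have $|u_i|\le|\phi||x_i|+|\varepsilon_i|$. The case $r=6$ therefore gives
\[
1+\E x_{i+1}^6\le\big(1+ch(1+|\phi|^6)\big)\big(1+\E x_i^6\big).
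\]
Iterating and using $Sh\le T$, we obtain
\begin{equation}\label{eq:upper}
1+\E x_i^6\le ce^{c|\phi|^6},\qquad 0\le i\le S .
\end{equation}

Next, put $\nu=1+|\lambda|$. By \eqref{eq:square}, $\cL x^2+\nu x^2$ is a positive definite quadratic form in $(x,u)$. Hence so is $q_2+\nu x^2$ for all $h\le h_0$, if $h_0>0$ is small enough. Fix such an $h_0\le T\wedge\frac1{2\nu}$, and assume from now on that $h\le h_0$ and $h(\log b)^2\le1$. Then $\E x_{i+1}^2\ge(1-\nu h)\E x_i^2\ge e^{-2\nu h}\E x_i^2$, so
\begin{equation}\label{eq:lower}
\E x_i^2\ge e^{-2\nu T}x_0^2,\qquad0\le i\le S .
\end{equation}

\subsection{Mean Increment}

Rewrite \eqref{eq:Y} as
\begin{equation}\label{eq:split}
Y_i=\sqrt b\,x_i\varepsilon_i\Big[-\tfrac12k_1(t_{i+1})(x_{i+1}^2-x_i^2)+R_i\Big],
\end{equation}
where $R_i=J(t_{i+1},x_i)-J(t_i,x_i)-\frac12Qx_i^2h+\gamma p_bh$. The term $R_i$ is known before $\varepsilon_i$ is drawn, so it contributes nothing to $\E_iY_i$.

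Put $g=\frac12\nabla_uq_2(1,\phi)$. By Lemma \ref{lem:step} and \eqref{eq:square},
\begin{equation}\label{eq:g}
|g-M(\phi-\phi^*)|\le ch(1+|\phi|).
\end{equation}
Because $q_2$ is a quadratic form,
\[
q_2(x_i,u_i)=x_i^2\,q_2(1,\phi)+2b^{-1/2}x_i\,g^\top\varepsilon_i+b^{-1}q_2(0,\varepsilon_i).
\]
The first and last terms are even in $\varepsilon_i$, so they drop out when we multiply by $\varepsilon_i$ and average. Thus $\E_i[\varepsilon_i(x_{i+1}^2-x_i^2)]=h\,\E_i[\varepsilon_iq_2(x_i,u_i)]=2hb^{-1/2}x_i\,g$, and \eqref{eq:split} gives the exact formula
\begin{equation}\label{eq:mean}
\E_iY_i=-h\,k_1(t_{i+1})\,x_i^2\,g .
\end{equation}
Therefore $\E Z=-wg$, where $w=h\sum_{i<S}k_1(t_{i+1})\E x_i^2$. Since $T/2\le Sh\le T$, the bounds \eqref{eq:critic}, \eqref{eq:upper} and \eqref{eq:lower} give
\[
0<w_0:=\frac{Tx_0^2e^{-2\nu T}}{2c_2}\le w\le ce^{c|\phi|^6}.
\]
Let $\kappa$ be $w_0$ times the smallest eigenvalue of $M$. By \eqref{eq:g},
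\[
\langle\phi-\phi^*,\E Z\rangle\le-w|\phi-\phi^*|_M^2+chw(1+|\phi|)^2\le-\kappa|\phi-\phi^*|^2+che^{c|\phi|^6}.
\]
This is the first inequality of Lemma \ref{lem:episode}.

\subsection{Second Moment of the Increment}

By \eqref{eq:critic}, $|R_i|\le ch(1+x_i^2+\log b)$. Since $h(\log b)^2\le1$, this gives $R_i^2\le ch(1+x_i^4)$. In the notation of Lemma \ref{lem:step},
\[
\E\big(X(h)^2-x^2\big)^2=h\big(q_4(x,u)-2x^2q_2(x,u)\big)\le ch(x^4+|u|^4).
\]
Inserting these two bounds in \eqref{eq:split}, we get
\[
\E|Y_i|^2\le cbh\,\E\big[x_i^2|\varepsilon_i|^2(1+x_i^4+|u_i|^4)\big]\le cbh(1+|\phi|^4)(1+\E x_i^6).
\]
By \eqref{eq:g} and \eqref{eq:mean}, we also have $\E|\E_iY_i|^2\le ch^2(1+|\phi|^2)(1+\E x_i^6)$. Now write $Z=\sum_i(Y_i-\E_iY_i)+\sum_i\E_iY_i$. The terms of the first sum are orthogonal martingale differences, and we apply the Cauchy--Schwarz inequality to the second sum. With \eqref{eq:upper}, $Sh\le T$ and $b\ge1$, this gives
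\[
\E|Z|^2\le2\sum_{i<S}\E|Y_i|^2+2S\sum_{i<S}\E|\E_iY_i|^2\le cb\,e^{c|\phi|^6}.
\]
Taking $\bar c$ large enough completes the proof of Lemma \ref{lem:episode}. \qed

\end{document}
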